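\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\bu}{\beta_{\mathrm u}}
\newcommand{\bh}{\beta_{\mathrm h}}
\newcommand{\uu}{\mathbf u}
\newcommand{\mm}{\mathbf m}
\newcommand{\vv}{\mathbf v}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\title{Swendsen-Wang Algorithm at the Critical Points\\ of the Potts Model on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

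\begin{document}
\maketitle

\begin{abstract}
We study the Swendsen-Wang algorithm for the $q$-state ferromagnetic Potts model, $q\geq 3$, on a random $d$-regular graph with $n$ vertices. The algorithm is known to be exponentially slow between two critical inverse temperatures $\bu<\bh$, and to mix in polynomial time below $\bu$ and above $\bh$. We determine the mixing time at the two critical points, for every fixed degree $d\geq C_0q^2$: it is (i) $\Theta(n^{1/3})$ for $\beta=\bu$, and (ii) $\Theta(\log n)$ for $\beta=\bh$. These are the orders that Galanis, \v{S}tefankovi\v{c} and Vigoda found on the complete graph. For these degrees, this settles the remaining cases of a conjecture of Coja-Oghlan et al.\ on when the algorithm mixes rapidly.
\end{abstract}

\section{Introduction}

Markov chains on the complete graph are studied largely in the hope that their behavior, critical exponents included, persists on sparse graphs. This paper confirms that hope for the Swendsen-Wang algorithm at its two dynamical critical points.

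A configuration of the $q$-state ferromagnetic Potts model on a graph $G$ with vertex set $[n]$ is a coloring $\sigma\in[q]^n$. At inverse temperature $\beta>0$ it has probability $\mu(\sigma)\propto e^{\beta m_G(\sigma)}$, where $m_G(\sigma)$ counts the monochromatic edges. Put $w=e^\beta-1$ and $p=1-e^{-\beta}$. A step of the Swendsen-Wang (SW) algorithm has two parts.
\begin{itemize}
\item \emph{Percolation:} retain each monochromatic edge independently with probability $p$, obtaining an edge set $\omega$.
\item \emph{Coloring:} give the components of $([n],\omega)$ independent uniform colors.
\end{itemize}
The transition matrix $P$ is reversible with respect to $\mu$. The mixing time $\Tmix$ is the first time at which the total variation distance to $\mu$ is at most $1/4$ from every initial state.

Our graph $G$ is a uniformly random $d$-regular graph, with $d$ and $q\geq3$ fixed. The relevant critical points are
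\begin{equation}\label{eq:thresholds}
e^{\bu}=1+\inf_{y>1}\hat w(y),\qquad e^{\bh}=1+\frac{q}{d-2},\qquad\text{where }\ \hat w(y)=\frac{y^{d-1}+q-1}{y+y^2+\dots+y^{d-2}}.
\end{equation}
The ordered phases appear at $\bu$, the uniqueness threshold of the $d$-regular tree. The disordered phase becomes unstable at $\bh$, the threshold of H\"aggstr\"om \cite{Hag}.

On the complete graph, Long et al.\ \cite{LNNP} found the order of $\Tmix$ at all temperatures for $q=2$, and Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV} treated $q\geq 3$. The latter showed that mixing is slow exactly between the analogues of $\bu$ and $\bh$ (see also \cite{GLP}). They also showed that the two endpoints behave differently: $\Tmix=\Theta(n^{1/3})$ at the first and $\Tmix=\Theta(\log n)$ at the second. They named random regular graphs as a setting to which such results are expected to extend.

On random regular graphs, Coja-Oghlan et al.\ \cite{CGGRSV} proved that $\Tmix=e^{\Omega(n)}$ for $\bu<\beta<\bh$. They conjectured that SW mixes rapidly at all other temperatures, and singled out the cases $\beta=\bu$ and $\beta\geq\bh$. For $\beta<\bu$, Blanca, Gheissari, Park and Zhang \cite{BGPZb} proved $\Tmix=O(\log n)$, improving on \cite{BG}. For $\beta>\bh$, the same authors \cite{BGPZa} (for $q\gtrsim\log d$) and then Li \cite{Li} (for all $q>2$) proved near-linear mixing of the random-cluster Glauber dynamics. By Ullrich's comparison \cite{Ull}, this gives a polynomial bound for SW. These arguments need strict contraction on the tree or strictly supercritical percolation, and we know of no published subexponential bound at either endpoint.

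Our main result gives the order of the mixing time at both endpoints.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for all integers $q\geq3$ and $d\geq C_0q^2$. With probability $1-o(1)$ over the random $d$-regular graph on $n$ vertices, the mixing time of the Swendsen-Wang algorithm satisfies:
\begin{enumerate}
\item For $\beta=\bu$, $\Tmix=\Theta(n^{1/3})$.
\item For $\beta=\bh$, $\Tmix=\Theta(\log n)$.
\end{enumerate}
The implied constants depend only on $q$ and $d$.
\end{theorem}

Together with the results above, this shows that for $d\geq C_0q^2$ the algorithm mixes in polynomial time if and only if $\beta\notin(\bu,\bh)$. The temperatures in the theorem are the exact thresholds \eqref{eq:thresholds} for the given degree. The assumption on $d$ serves only to make $\beta\sqrt d$ smaller than an absolute constant. We do not treat smaller degrees.

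On the complete graph the color frequencies form a Markov chain, and the analysis in \cite{GSV} follows their drift. On a sparse graph they do not, so we follow the entropy of the chain instead. Section~\ref{sec:approach} explains this approach. Section~\ref{sec:phases} analyzes the free energy, Section~\ref{sec:random} contains the percolation estimates, and Section~\ref{sec:basic} converts entropy bounds into mixing bounds. We treat $\beta=\bh$ in Section~\ref{sec:bh} and $\beta=\bu$ in Section~\ref{sec:bu}.

\section{Proof Approach}\label{sec:approach}

Throughout, $\beta\in\{\bu,\bh\}$. Since $\beta\leq q/(d-2)$, we may assume that $\beta\sqrt d$ is below any prescribed absolute constant. The letters $c,C$ denote positive constants depending only on $q$ and $d$, and $|\cdot|$ is the Euclidean norm. Expectations over $G$ refer to the pairing model. That model is simple with probability at least $c$, so conditioning on simplicity increases failure probabilities by at most a constant factor.

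\subsection{Critical Points of the Free Energy}

The \emph{phase} $\alpha=\alpha(\sigma)$ is the vector of color frequencies of $\sigma$. Let $\uu=(1/q,\dots,1/q)$ and $z=z(\sigma)=\max_i\alpha_i-1/q$. We smooth the phase by setting
\[
h=\alpha(\sigma)+(\kappa n)^{-1/2}\mathcal Z,\qquad \kappa=\beta(d+3\sqrt d),
\]
where $\mathcal Z$ is an independent standard Gaussian vector in $\mathbb L=\{x\in\mathbb R^q:\sum_ix_i=0\}$. When $\sigma\sim\mu$, the density $\rho=e^{-U}$ of $h$ on $\uu+\mathbb L$ is proportional to
\[
Z(h)=\sum_\sigma \exp\Big(\beta m_G(\sigma)-\frac{\kappa n}{2}|h-\alpha(\sigma)|^2\Big).
\]
Differentiating gives
\begin{equation}\label{eq:derivU}
\nabla U=\kappa n\,(h-\E[\alpha\mid h]),\qquad \nabla^2U=\kappa n\,\mathrm{Id}-(\kappa n)^2\,\mathrm{Cov}(\alpha\mid h).
\end{equation}
Let $V(h)$ be the limit of $-\frac1n\log\E Z(h)$, shifted so that $\min V=0$. Call a critical point of $V$ \emph{non-minimal} if $V>0$ there. Let $\vv=(1,-\frac1{q-1},\dots,-\frac1{q-1})$.

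\begin{lemma}\label{lem:V}
The function $V$ is smooth and has finitely many critical points. Exactly one of them, denoted $\mm$, lies on the ray $\{\uu+s\vv:s>0\}$.
\begin{enumerate}
\item For $\beta=\bu$, the unique global minimum is $\uu$, and it is nondegenerate. The other critical points are the $q$ permutations of $\mm$. Write $h=\mm+s\vv+y$ with $y\in\mathbb L$ and $y_1=0$. There is $a\neq0$ such that, near $\mm$,
\begin{equation}\label{eq:cubic}
V(h)-V(\mm)=as^3+O(s^4)+\Theta(|y|^2),\qquad |\nabla V(h)|\geq c(s^2+|y|).
\end{equation}
\item For $\beta=\bh$, the global minima are the $q$ permutations of $\mm$, and they are nondegenerate. The point $\uu$ is critical and $\nabla^2V(\uu)=0$. Every other critical point has at least two largest coordinates.
\end{enumerate}
\end{lemma}

At a critical temperature, the estimate $U=nV+o(n)$ is far too crude. We need a bounded error near the critical points. Let $R(h)=Z(h)/\E Z(h)$.

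\begin{lemma}\label{lem:U}
For every $\delta>0$ there are $r,M>0$ and a set of graphs of probability at least $1-\delta-o(1)$ on which the following hold.
\begin{enumerate}
\item $U/n\to V$ and $\nabla U/n\to\nabla V$, uniformly on compact sets.
\item Let $\cO$ be the union of the balls of radius $r$ around the critical points of $V$. On $\cO$ we have $R\geq1/M$, and the first and second derivatives of $U-nV$ are bounded by $M$.
\end{enumerate}
\end{lemma}

From now on we fix $\delta$, take $r$ as small as needed, and work with such graphs. By Friedman's theorem \cite{Fri}, we also assume that all nontrivial eigenvalues of the adjacency matrix $A$ lie in $[-2\sqrt d,2\sqrt d]$. The numbers $r,M$, the numbers $\eta,\eta'$ below, and the meaning of ``large $n$'' may depend on $\delta$. The constants in our final bounds do not, so letting $\delta\to0$ gives probability $1-o(1)$.

\subsection{Connection to the Swendsen-Wang Dynamics}

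Let $\pi$ be the joint law of $\sigma\sim\mu$ and the edge set $\omega$ obtained from it by percolation. The two parts of an SW step sample from $\pi(\omega\mid\sigma)$ and $\pi(\sigma\mid\omega)$. For another joint law $\nu$, write $\KL_\nu(X\mid Y)=\E_\nu\log\frac{\nu(X\mid Y)}{\pi(X\mid Y)}$. The \emph{dissipation} of $\nu$ is
\[
D(\nu)=\KL_\nu(\sigma\mid\omega)+\KL_\nu(\omega\mid\sigma).
\]
Let $\theta(\omega)$ be the fraction of vertices in the largest component, and consider the event
\[
\cB=\{z(\sigma)\geq(1-1/q)\,\theta(\omega)\}.
\]
The coloring step has a fair chance of producing $\cB$:
\begin{equation}\label{eq:c0}
\pi(\cB\mid\omega)\geq c_0:=\frac{1}{4q}\qquad\text{for every }\omega.
\end{equation}
Indeed, the color of the largest component has frequency $\theta+(1-\theta)/q+Y$, where $Y$ is a weighted sum of independent centered Bernoulli$(1/q)$ variables. We have $\E Y^4\leq q(\E Y^2)^2$, so $\E Y^2/q\leq(\E|Y|)^2=4(\E Y_+)^2\leq4\,\E Y^2\Pr(Y\geq0)$.

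The next definition describes what a chain looks like when it fails to lose entropy.

\begin{definition}
A law $\nu$ of $(\sigma,\omega)$ is an \emph{$(\ell,\Lambda)$-obstruction} if
\[
\nu\leq2e^\ell\pi,\qquad \KL(\nu\|\pi)\geq\ell-\Lambda-2,\qquad D(\nu)\leq\Lambda,\qquad\nu(\cB)\geq3c_0/4.
\]
\end{definition}

We only consider $\ell\leq\ell_{\max}:=\log(1/\min_\sigma\mu(\sigma))\leq Cn$.

\begin{lemma}\label{lem:descent}
There is $\eta>0$ with the following property. Let $\Lambda:[0,\ell_{\max}]\to(0,\infty)$ be Lipschitz with $|\Lambda'|\leq\frac23\min\{1,\Lambda\}$. If there is no $(\ell,\Lambda(\ell))$-obstruction for any $\ell\geq\eta n$, then
\[
\Tmix\leq C\log n+C\int_0^{\ell_{\max}}\frac{d\ell}{\Lambda(\ell)}.
\]
\end{lemma}

The rate $\Lambda$ need not be monotone. This is essential, because the chain slows down only near one value $\ell_*=\Theta(n)$, the height of the degenerate critical point.

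\subsection{Proof Sketches}

\textbf{Reduction to the phase.} Given $h$, the spins behave like a high-temperature system. We show that the dissipation therefore controls both the entropy that remains once $h$ is known and the Fisher information of $h$. It follows that an obstruction sits near a non-minimal critical point, at height $U(h)\approx\ell$. We use the Gaussian decomposition of Bauerschmidt and Bodineau \cite{BB}, with the top eigenvector split off as in \cite{KLR}, and the spin/edge factorization of \cite{BCPSV,BCCPSV}. The principle that laws of small dissipation are conditionally near equilibrium also appears in \cite{LMRRW,BGPZb}.

\textbf{Mixing for $\beta=\bh$.} The free energy is flat to second order at $\uu$, so diffusion of the phase cannot explain a logarithmic bound. On the complete graph, \cite{GSV} found that a step multiplies a small excess $z$ by $2(q-1)/q>1$. We find the same factor for the giant component on the sparse graph. It makes $\cB$ unlikely given $\sigma$, whereas \eqref{eq:c0} makes $\cB$ likely given $\omega$. A law of small dissipation cannot satisfy both.

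\textbf{Mixing for $\beta=\bu$.} The free energy is cubic at $\mm$ in one direction. A one-dimensional inequality gives a rate of order $n^{-1/3}(2+|\ell-\ell_*|)^{4/3}$, whose reciprocal integrates to $O(n^{1/3})$. The lower bound uses a test function of width $n^{-1/3}$ around $\mm$.

\section{Phases of the Gibbs Distribution}\label{sec:phases}

\subsection{First and second moments}\label{sec:moments}

We treat both moments together. Let the alphabet be $[q]$ with $\vartheta_{ab}=\beta\mathbf 1\{a=b\}$, or $[q]^2$ with $\vartheta_{ab}=\beta(\mathbf 1\{a_1=b_1\}+\mathbf 1\{a_2=b_2\})$. For a positive probability vector $\gamma$ on the alphabet, Sinkhorn scaling gives a unique $\psi$ such that
\[
Q_{ab}=e^{\vartheta_{ab}+\psi_a+\psi_b}\quad\text{satisfies}\quad\sum_b\gamma_bQ_{ab}=1\ \text{ for all }a.
\]
These equations force $\psi_a=O(\beta)$, with an absolute constant. We view $Q$ as the operator $(Qf)_a=\sum_b\gamma_bQ_{ab}f_b$ on the space $L^2_0(\gamma)$ of mean-zero functions. It is positive semidefinite and has norm $O(\beta)$. Define
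\[
\Psi(\gamma)=-\sum_a\gamma_a\log\gamma_a-d\sum_a\gamma_a\psi_a.
\]
Moving $\gamma$ in the direction $\zeta_a=\gamma_af_a$, with $f\in L^2_0(\gamma)$, moves $\psi$ in the direction $-(1+Q)^{-1}Qf$. Hence $\partial_a\Psi=-\log\gamma_a-d\psi_a$ up to a term independent of $a$, and
\begin{equation}\label{eq:hess}
\nabla^2\Psi(\zeta,\zeta)=-\|f\|_\gamma^2+d\langle f,Q(1+Q)^{-1}f\rangle_\gamma\leq-\tfrac12\|f\|_\gamma^2+d\,\zeta^{\mathsf T}\vartheta\zeta.
\end{equation}
For the inequality, expand the exponential to get $\langle f,Qf\rangle_\gamma=\zeta^{\mathsf T}\vartheta\zeta+O(\beta^2)\|f\|_\gamma^2$, and use that $d\beta^2$ is small.

Fix an assignment of letters to vertices with frequencies $\gamma$. Put $N=dn$ and $N_a=N\gamma_a$. Let the numbers of edges of types $\{a,b\}$ be independent Poisson variables, with means $N\gamma_a\gamma_bQ_{ab}$ for $a\neq b$ and $N\gamma_a^2Q_{aa}/2$ for $a=b$. Counting pairings gives
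\begin{equation}\label{eq:poisson}
\E\prod_{\text{edges}}Q_{ab}=\frac{e^{N/2}\prod_aN_a!}{(N-1)!!\,N^{N/2}\prod_a\gamma_a^{N_a}}\;\Pr(\text{each letter $a$ is used by $N_a$ half-edges}).
\end{equation}
The vector of half-edge counts has mean $(N_a)$ and covariance $N(\gamma_a\delta_{ab}+\gamma_a\gamma_bQ_{ab})$, and it lives on a lattice of index two. By Stirling's formula and the local limit theorem, \eqref{eq:poisson} equals $(1+o(1))\det(1+Q)^{-1/2}$ for $\gamma$ away from the boundary. It is at most $n^C$ for all $\gamma$. Thus assignments with frequencies $\gamma$ contribute $e^{n\Psi(\gamma)}$ to the expected weight, up to polynomial factors.

Since $\kappa\geq d\beta$, inequality \eqref{eq:hess} shows that $\Psi(\alpha)-\frac\kappa2|h-\alpha|^2$ is strongly concave in $\alpha$. Its maximizer $\alpha_h$ is interior, and
\begin{equation}\label{eq:V}
V(h)=\max\Psi-\Psi(\alpha_h)+\tfrac\kappa2|h-\alpha_h|^2,\qquad\nabla V(h)=\kappa(h-\alpha_h)=-\nabla\Psi(\alpha_h).
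\end{equation}
In the same way, the exponent for $\E[Z(h)Z(h')]$ is strongly concave. Its maximizer is $\alpha_h\otimes\alpha_{h'}$, since this point is stationary.

Laplace's method gives each moment the prefactor $\det((1+Q)B)^{-1/2}$, where $-B$ is the Hessian of the exponent as an operator on $L^2_0(\gamma)$. For the second moment, $Q$ and $B$ preserve the decomposition
\[
L^2_0(\alpha_h)\oplus L^2_0(\alpha_{h'})\oplus\big(L^2_0(\alpha_h)\otimes L^2_0(\alpha_{h'})\big).
\]
The first two blocks give the prefactors of $\E Z(h)$ and $\E Z(h')$. On the third, $(1+Q)B=1-(d-1)Q$. Writing $\lambda_i(h)$ for the eigenvalues of $Q$ at $\alpha_h$, we obtain
\begin{equation}\label{eq:second}
\E[R(h)R(h')]\to\prod_{i,j}\big(1-(d-1)\lambda_i(h)\lambda_j(h')\big)^{-1/2}.
\end{equation}

\subsection{The critical points: Proof of Lemma~\ref{lem:V}}\label{sec:crit}

By \eqref{eq:V}, the map $h\mapsto\alpha_h$ is a diffeomorphism onto the open simplex, and it commutes with permutations of the colors. Hence $V$ and $-\Psi$ have the same critical points. At these points their Hessians have the same signs and kernels, and their derivatives along the ray vanish to the same order. So it suffices to study $\Psi$.

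Parametrize $\alpha$ by the probability vector $s_i\propto\alpha_ie^{\psi_i}$. Then
\begin{equation}\label{eq:messages}
\alpha_i=\frac{s_i(1+ws_i)}{1+w|s|^2},\qquad\alpha_jQ_{ij}=\frac{s_j(1+w\delta_{ij})}{1+ws_i}.
\end{equation}
Up to a term independent of $i$, we have $\partial_i\Psi=\Gamma(s_i)$, where $\Gamma(x)=(d-1)\log(1+wx)-\log x$. The derivative $\Gamma'(x)$ has the sign of $w(d-2)x-1$. So at a critical point other than $\uu$ the $s_i$ take two values, with $\Gamma'>0$ at the larger and $\Gamma'<0$ at the smaller. When $s_i=s_j$, the vector $e_i-e_j$ is an eigenvector of $\nabla^2\Psi$, and its eigenvalue has the sign of $\Gamma'(s_i)$.

Suppose the larger value occurs $k$ times, and let $y^{d-1}>1$ be the ratio of the two values. The point is critical if and only if
\begin{equation}\label{eq:k}
y-1=\frac{w(y^{d-1}-1)}{ky^{d-1}+q-k+w}.
\end{equation}
This has finitely many solutions. For $k=1$ it says $w=\hat w(y)$, and the derivative of $\Psi$ along the ray is a smooth positive multiple of $w-\hat w(y)$. For $k\geq2$ it implies $w>\hat w(y)$. By Descartes' rule of signs, $\hat w(y)=w$ has at most two positive roots, counted with multiplicity. Also $\hat w(1)=q/(d-2)$, $\hat w'(1)<0$ and $\hat w(\infty)=\infty$.

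At $\bu$ there is therefore a root $y>1$ of multiplicity exactly two, and no solution with $k\geq2$. The function $\Psi$ decreases along the ray, and $\Gamma'(1/q)<0$. At $\mm$ the Hessian of $V$ is positive definite in the directions transverse to $\vv$. By symmetry, the transverse gradient vanishes along the ray. Taylor expansion now gives \eqref{eq:cubic}.

At $\bh$ we have $\Gamma'(1/q)=0$, and there is exactly one root $y>1$, which is simple. So $\mm$ is a nondegenerate maximum of $\Psi$, and $\Psi(\mm)>\Psi(\uu)$. A critical point with $k\geq2$ has a positive Hessian eigenvalue and is not a maximum. \qed

\subsection{Fluctuations of the free energy: Proof of Lemma~\ref{lem:U}}

We use small subgraph conditioning in the following form \cite[Theorem 1]{Jan}. Let $X_k$ count $k$-cycles, so that the $X_k$ are asymptotically independent Poisson variables with means $a_k=(d-1)^k/(2k)$. Suppose that $R\geq0$ and $\E R=1$. Suppose also that, under the $R$-biased law, the joint factorial moments of the $X_k$ converge to those of independent Poisson variables with means $a_k(1+\delta_k)$, where $\delta_k>-1$. If $\E R^2\to\exp(\sum_ka_k\delta_k^2)<\infty$, then $R$ converges in distribution to an almost surely positive limit.

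Under the $R(h)$-biased law, the phase concentrates at $\alpha_h$ and the edge frequencies concentrate at $\alpha_i\alpha_jQ_{ij}$. Given these, the pairing is uniform. Summing over the colorings of disjoint cycles gives the factorial moment condition with $\delta_k=\sum_i\lambda_i(h)^k\geq0$. The second moment condition is then \eqref{eq:second}. So $\log R(h)$ is tight for each fixed $h$.

The function $\frac1n\log Z(h)+\frac\kappa2|h|^2$ is convex. Its pointwise convergence to a smooth limit therefore implies locally uniform convergence of the function and its gradient. Since $h$ has Gaussian tails, the normalization of $\rho$ is determined by a compact set. This proves Part 1.

For Part 2, let $F_n(h,h')=\E[R(h)R(h')]$. The maximizers in Section~\ref{sec:moments} are unique, interior and nondegenerate, and they depend smoothly on $h,h'$. So Stirling's formula, the local limit theorem and Laplace's method give expansions to all orders. That is, for every $L$,
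\[
F_n=\sum_{j<L}n^{-j}F^{(j)}+O(n^{-L})
\]
on compact sets, with smooth $F^{(j)}$. Derivatives of $F_n$ of order $k+1$ are $O(n^{k+1})$, since each derivative of a Gaussian factor costs $O(n)$. By the interpolation inequality for derivatives, the remainder has $k$th derivatives of size $O(n^{k-L/(k+1)})$. Taking $L$ large, we see that every derivative of $F_n$ is bounded uniformly in $n$. The same argument bounds the derivatives of $\log\E Z+nV$.

For a multi-index $\iota$ we have $\E|\partial^\iota R(h)|^2=\partial_h^\iota\partial_{h'}^\iota F_n(h,h)$. By the Sobolev embedding, $\E\|R\|_{C^2}^2$ is bounded on every ball. Hence, with probability $1-\delta$, the norm $\|R\|_{C^2}$ is bounded and $R$ is bounded below at each critical point, by constants depending on $\delta$. Then $R$ is bounded below on a neighborhood of these points, and Part 2 follows. \qed

\section{Random Graph Lemmas}\label{sec:random}

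\subsection{The planted model}

For a fixed $\sigma$, let $\PP_\sigma$ be the following law of $(G,\omega)$: choose the pairing $G$ with probability proportional to $e^{\beta m_G(\sigma)}$, and then percolate.

\begin{lemma}\label{lem:transfer}
Let $f(G,\sigma,\omega)\in[0,1]$ have $\PP_\sigma$-mean at most $\xi$ for every $\sigma$. Outside a further set of graphs of probability $O(n^{-2})$, we have $\int_{\cO}\E_\pi[f\mid h]\,dh\leq n^3\xi$.
\end{lemma}
\begin{proof}
The quantity $\E[R(h)\E_\pi[f\mid h]]$ is an average of $\PP_\sigma$-means of $f$. Integrate over $\cO$, apply Markov's inequality, and use $R\geq1/M$.
\end{proof}

We apply the lemma to $O(n)$ functions in total, so we may assume its conclusion each time. Given any $\sigma$, we have $|h-\alpha|\leq n^{-1/2}$ with probability at least $c$. So if a set $\cO'\subseteq\cO$ contains the $n^{-1/2}$-neighborhoods of all phases in the support of $f$, then
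\begin{equation}\label{eq:transfer}
\E_\pi f\leq Cn^3\xi\,\sup_{\cO'}\rho.
\end{equation}

Suppose now that $\alpha(\sigma)$ is near a critical point. Under $\PP_\sigma$, the edge counts are the Poisson variables in \eqref{eq:poisson}, conditioned on an event of probability at least $n^{-C}$. By \eqref{eq:messages}, the fraction of half-edges of color $i$ that belong to $\omega$ concentrates at
\[
\tau_i=\frac{ws_i}{1+ws_i}.
\]
Given their number, these half-edges form a uniform subset and are paired uniformly. So $\omega$ restricted to class $i$ is a configuration model. Except with probability $n^Ce^{-cnx^2}$, its degree frequencies are within $x$ of the $\mathrm{Bin}(d,\tau_i)$ law. Note that $(d-1)\tau_i-1$ has the sign of $\Gamma'(s_i)$.

\subsection{The giant component}

We use the exploration of Janson and Luczak \cite{JL}. Consider a configuration model in which vertex $v$ has degree $k_v$ and a weight, for now equal to one. Give the half-edges independent $\mathrm{Exp}(1)$ lifetimes. Unpaired half-edges at awake vertices are \emph{active}. Repeatedly remove an active half-edge, pair it with the next unpaired half-edge whose lifetime ends, and wake the vertex of that partner. When there is no active half-edge, start a new component by waking a vertex.

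A vertex is \emph{hit} once the lifetime of one of its half-edges has ended. Let $N(t)$ count the half-edges remaining at time $t$, let $W(t)$ be the total weight of hit vertices, and put
\[
Y(t)=N(t)-\sum_{v\text{ not hit by time }t}k_v.
\]
Hit vertices are awake, so at least $Y(t)$ half-edges are active. If $Y>\max_vk_v$ throughout $[t_1,t_2]$, then no component is started in this interval. In that case
\begin{equation}\label{eq:component}
\text{some component has weight at least }W(t_2)-W(t_1)-W_{\mathrm{start}},
\end{equation}
where $W_{\mathrm{start}}$ is the weight of the starting vertices up to time $t_1$. There are at most $1+N(0)-N(t_1)$ of these.

Apply this to class $i$, with $\tau=\tau_i$ and $n_i=\alpha_in$. Put $F(b)=\tau(1-(1-b)^{d-1})-b$. For binomial degrees, the means of $Y(t)$ and $W(t)$ are, up to $O(1)$,
\begin{equation}\label{eq:means}
dn_ie^{-t}F(b)\quad\text{and}\quad n_i\big(1-(1-b)^d\big),
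\end{equation}
where $b=b(t)=\tau(1-e^{-t})$. The process $e^{2t}N(t)$ is a martingale, and so is $e^{kt}$ times the number of unhit vertices of degree $k$. They have bounded jumps and quadratic variation $O(nt)$. Freedman's inequality and the concentration of the degrees give the following, for fixed $\eps>0$ and $cn^{-1/3}\leq t\leq C$.
\begin{equation}\label{eq:dev}
\begin{gathered}
\text{Except with probability $C_\eps e^{-c_\eps nt^3}$, throughout $[0,t]$ the process $Y$ is within $\eps nt^2$}\\
\text{of its value in \eqref{eq:means}, and $W$ and $N$ are within $\eps nt$ of their means.}
\end{gathered}
\end{equation}

For the rest of this section let $\beta=\bh$. Let $\cN$ be the set of $\sigma$ whose phase is within $r_0$ of a non-minimal critical point. Here $r_0=r_0(q,d)$ is small, and we take $r\leq r_0/2$.

\begin{lemma}\label{lem:giant}
For $\sigma\in\cN$, we have $\PP_\sigma(\cB)\leq Ce^{-cnz^3}$.
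\end{lemma}
\begin{proof}
Assume that $nz^3\geq1$ and that class $1$ is largest. Let $b_*$ be the positive zero of $F$ for this class, and let $\theta_*=\alpha_1(1-(1-b_*)^d)$. We claim that
\begin{equation}\label{eq:gain}
b_*=\Theta(z)\qquad\text{and}\qquad(1-1/q)\theta_*\geq(1+c)z.
\end{equation}

Near $\uu$, write $s_1=1/q+x$. Since $w=q/(d-2)$, up to errors $O(x^2)$ we have
\[
z=\frac{dx}{d-1},\qquad(d-1)\tau_1-1=\frac{q(d-2)x}{d-1},\qquad b_*=\frac{2qx}{d-1},\qquad\theta_*=2z.
\]
So \eqref{eq:gain} holds because $2(q-1)/q\geq4/3$.

At any other non-minimal critical point there are $k\geq2$ largest classes. Let class $q$ be a smallest one. The equation $\Gamma(s_1)=\Gamma(s_q)$ gives $1-b_*=(1+ws_q)/(1+ws_1)$, and hence $\theta_*=\alpha_1-\alpha_q$. Thus $z=(1-k/q)\theta_*$, and \eqref{eq:gain} holds nearby by continuity.

Choose $t_1,t_2=\Theta(z)$ with $b(t_1)=\eps_1b_*$ and $b(t_2)=(1-\eps_1)b_*$. By strong concavity, $F(b(t))=\Omega(z^2)$ on $[t_1,t_2]$. Apply \eqref{eq:dev} with $t=t_2$ and $\eps$ small in terms of $\eps_1$. Then \eqref{eq:component} gives $\theta\geq\theta_*-O(\eps_1z)$. For small $\eps_1$ this rules out $\cB$.
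\end{proof}

The next lemma limits how fast $z$ can grow.

\begin{lemma}\label{lem:speed}
For every $K_1$ there is $K$ with the following property. Let $n^{-1/4}\leq z_0\leq n^{-1/5}$ and $z(\sigma)\leq z_0$, and let $\sigma'$ be a random coloring of the components of $\omega$. Then $\PP_\sigma(z(\sigma')>Kz_0)\leq e^{-K_1nz_0^3}$.
\end{lemma}
\begin{proof}
Mark each vertex independently with probability $\lambda=z_0^2$. At most $2\lambda n$ vertices are marked, except with probability $e^{-cnz_0^2}$. In each class, begin the exploration with the marked vertices awake. Until their components are exhausted, the number of active half-edges is at most $Y(t)+2d\lambda n$.

Every class has $(d-1)\tau_i\leq1+Cz_0$. So for large $K_2$, the mean of $Y$ at time $t=K_2z_0$ is at most $-cnt^2$. By \eqref{eq:dev}, except with probability $Ce^{-cnt^3}$, the marked components are exhausted by time $t$ and contain at most $Cnt$ vertices.

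Let $\Sigma=\sum_{\cC}|\cC|\min\{1,\lambda|\cC|\}$, summed over the components of $\omega$. Given $\omega$, the number of vertices in marked components has mean $\Theta(\Sigma)$ and variance at most $\Sigma/\lambda$. Since $1/\lambda=o(nt)$, Chebyshev's inequality gives $\PP_\sigma(\Sigma>C'nt)\leq Ce^{-cnt^3}$ for a suitable constant $C'$.

Finally, a centered Bernoulli variable $X$ satisfies $\log\E e^{xX}\leq\min\{x,x^2\}$ for $x\geq0$. Therefore $\Pr(z(\sigma')>Kz_0\mid\omega)\leq q\exp(-\lambda(Kz_0n-\Sigma))$. Take $K_2$ large, and then $K$.
\end{proof}

\subsection{The scaling window}

When $nz^3$ is bounded, Lemma~\ref{lem:giant} is too weak for use in Lemma~\ref{lem:transfer}. We need estimates that hold conditionally on $G$, for all but a superpolynomially small fraction of graphs.

\begin{lemma}\label{lem:window}
There are constants $L,c_1>0$ such that for $\sigma\in\cN$, with $\PP_\sigma$-probability $1-e^{-\Omega(\log^2n)}$, the graph $G$ satisfies:
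\begin{enumerate}
\item If $z\geq Ln^{-1/3}$, then $\pi(\cB\mid\sigma)\leq c_0/4$.
\item $\pi\big((1-1/q)\theta\geq Ln^{-1/3}\mid\sigma\big)\geq c_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
When $z\geq Ln^{-1/3}$, Part 1 implies Part 2. Let $k=\lceil\log^2n\rceil$. If $nz^3\geq k$, Part 1 follows from Lemma~\ref{lem:giant} and Markov's inequality. So assume that $nz^3<k$ and that class $1$ is largest.

We run $k$ percolations on the same graph. Independently give each edge inside class $1$ the label $0$ with probability $p(1-1/k)$, each label $j\in[k]$ with probability $p/k$, and no label otherwise. This is possible since $p\leq1/2$. Given $G$, the set $\omega_j$ of edges labeled $0$ or $j$ has the law of the percolation step on class $1$.

Let $\mathcal F$ record the labels of all half-edges and the pairing of those labeled $0$. Contract each component of label $0$ to a vertex whose weight is its size. Given $\mathcal F$, the contracted graphs $\omega_1,\dots,\omega_k$ are \emph{independent} configuration models.

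The graph of label $0$ is subcritical, with mean offspring $1-\Theta(1/k)$. With probability $1-e^{-\Omega(\log^2n)}$, it has the following two properties.
\begin{itemize}
\item All components have at most $\log^7n$ vertices.
\item For each $j$, the number of components with a given size and a given number of half-edges labeled $j$ is within $n^{0.51}$ of its branching process prediction.
\end{itemize}
The first property is the usual subcritical tail bound. For the second, condition on the number of edges with each label, which is within $\sqrt n\log n$ of its mean. The expected counts are then within $n^{1/2+o(1)}$ of the predictions. Exchanging two half-edges changes each count by $O(1)$, so Azuma's inequality applies.

Fix such an $\mathcal F$ and explore the contracted $\omega_j$, starting new components at vertices of weight one. Let $y$ be the generating function, evaluated at $e^{-t}$, of the number of half-edges labeled $j$ in a branch of the branching process. It satisfies
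\[
y=(1-b)^{d-1},\qquad b=\tau(1-1/k)(1-y)+(\tau/k)(1-e^{-t}).
\]
Up to $O(tn^{0.52})$, the mean of $Y(t)$ is $dn_1(\tau/k)e^{-t}(e^{-t}-y)$, and that of $W(t)$ is $n_1(1-(1-b)^d)$. Since $F(b)=(\tau/k)(e^{-t}-y)$, these are again the expressions \eqref{eq:means}, with this new $b$. For $t\leq n^{-1/3}\log n$ we have $F(b)=o(b/k)$, so $b=(1+o(1))\tau t$ as before.

The size of the label-$0$ component of a random vertex has second moment $\Theta(k^3)$. Hence the contracted degrees satisfy $\sum_vk_v^3=\Theta(n)$ and $\sum_vk_v=O(n/k)$. So the martingale part of $Y$ has quadratic variation $\Theta(nt)$ and polylogarithmic jumps, while $W$ and $N$ fluctuate by $o(nt)$. Thus \eqref{eq:dev} holds conditionally on $\mathcal F$ in this range of $t$.

If $z\geq Ln^{-1/3}$, the proof of Lemma~\ref{lem:giant} now applies. It shows that $(1-1/q)\theta(\omega_j)\leq z$ has conditional probability at most $Ce^{-cL^3}$. Fix $L$ so that this is at most $c_0/16$.

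Suppose instead that $z<Ln^{-1/3}$, and consider $n^{-1/3}Y(xn^{-1/3})$ for $x\in[0,L']$. Its drift is bounded. By the martingale central limit theorem, its centered part converges to a nondegenerate Brownian motion. So it exceeds $1$ throughout $[1,L']$ with probability bounded below. Take $L'$ large in terms of $L$. Then \eqref{eq:component} gives $(1-1/q)\theta(\omega_j)\geq Ln^{-1/3}$ with conditional probability at least some constant $4c_1$.

By conditional independence, except with probability $e^{-\Omega(k)}$, the fraction of indices $j$ for which the relevant event occurs is at most $c_0/8$ in the first case and at least $2c_1$ in the second. The expectation of this fraction given $G$ is the probability of that event for percolation on $G$. Markov's inequality completes the proof.
\end{proof}

\section{Basic Mixing Results}\label{sec:basic}

\subsection{Reduction to the smoothed phase}

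For a joint law $\nu$, generate $h$ from $\sigma$ as before. Let $\nu_h$ be the law of $h$, and put
\[
g=\frac{d\nu_h}{d\rho},\qquad I(\nu)=\frac1n\,\E_\nu|\nabla\log g(h)|^2.
\]

\begin{lemma}\label{lem:entropy}
For every $\nu\ll\pi$, we have $\KL_\nu(\sigma,\omega\mid h)+I(\nu)\leq C\,D(\nu)$.
\end{lemma}
\begin{proof}
We first show that every independent set $S$ satisfies
\begin{equation}\label{eq:indep}
\KL_\nu(\sigma_S\mid\sigma_{S^c})\leq C\,D(\nu).
\end{equation}
Condition on $\sigma_{S^c}$ and on the edges not touching $S$. Let $\omega_v$ be the set of retained edges at $v$. Under $\pi$, the pairs $(\sigma_v,\omega_v)$ with $v\in S$ are now independent.

For one such pair and any law $\nu'$ on it, we have
\[
\KL_{\nu'}(\sigma_v,\omega_v)\leq C\big[\KL_{\nu'}(\sigma_v\mid\omega_v)+\KL_{\nu'}(\omega_v\mid\sigma_v)\big].
\]
Indeed, $\omega_v=\emptyset$ is compatible with every color. So the right side vanishes only at the reference law, and it has a nondegenerate minimum there. The inequality follows by compactness, since there are only finitely many types of neighborhoods.

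This inequality is equivalent to $\KL_{\nu'}(\sigma_v)+\KL_{\nu'}(\omega_v)\leq(2-1/C)\KL_{\nu'}(\sigma_v,\omega_v)$. In that form it extends to products with the same constant, by the chain rule and convexity. Averaging over the conditioning gives \eqref{eq:indep}.

Next let $J=\beta(A+3\sqrt d\,\mathrm{Id})$. It has eigenvalue $\kappa$ on constant vectors, and its other eigenvalues lie in $(0,1/2]$. Put $\xi_v=e_{\sigma_v}-\uu$, so that $\mu\propto e^{\langle\xi,J\xi\rangle/2}$. Let $\varphi$ be $J^{1/2}\xi$ plus a standard Gaussian vector in $\mathbb L^n$. We may take $h=\uu+(\sqrt\kappa\,n)^{-1}\sum_v\varphi_v$. Under $\pi$, the pair $(\sigma,\varphi)$ has density proportional to $\exp(-|\varphi|^2/2+\langle J^{1/2}\varphi,\xi\rangle)$, so the spins are independent given $\varphi$.

Partition the vertices into independent sets $S_0,\dots,S_d$. Tensorization of entropy for product measures, the chain rule and \eqref{eq:indep} give
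\[
\KL_\nu(\sigma\mid\varphi)\leq\sum_j\KL_\nu(\sigma_{S_j}\mid\sigma_{S_j^c},\varphi)\leq\sum_j\KL_\nu(\sigma_{S_j}\mid\sigma_{S_j^c})\leq C\,D(\nu).
\]
The gradient of $\log(d\nu_\varphi/d\pi_\varphi)$ is $J^{1/2}(\E_\nu[\xi\mid\varphi]-\E_\pi[\xi\mid\varphi])$. Applying Pinsker's inequality at each vertex, we get
\[
\E_\nu\big|\nabla\log(d\nu_\varphi/d\pi_\varphi)\big|^2\leq2\kappa\sum_v\KL_\nu(\sigma_v\mid\varphi)\leq2\kappa\,\KL_\nu(\sigma\mid\varphi).
\]
By Jensen's inequality, the left side is at least $I(\nu)/\kappa$.

Finally, consider the negative log-density of $\varphi$ under $\pi$. In directions orthogonal to the constant vectors its Hessian is at least $1/2$, because the covariance of a single $\xi_v$ is at most the identity. By the Bakry--\'Emery log-Sobolev inequality, the left side of the last display also bounds $\KL_\nu(\varphi\mid h)$. The lemma follows from
\[
\KL_\nu(\sigma,\omega\mid h)=\KL_\nu(\varphi\mid h)+\KL_\nu(\sigma\mid\varphi)+\KL_\nu(\omega\mid\sigma).\qedhere
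\]
\end{proof}

Since $\nu_h$ is a Gaussian mixture, its Lebesgue density is at most $n^q$. Let $\cA$ be an event with $\PP_\sigma(\cA)\leq\xi<n^{-q-3}$ for all $\sigma$. By Lemma~\ref{lem:transfer}, the law $\nu_h(dh)\pi(\cdot\mid h)$ gives $\cA\cap\{h\in\cO\}$ probability at most $n^{q+3}\xi$. Lemma~\ref{lem:entropy} bounds the relative entropy of $\nu$ with respect to that law, so
\begin{equation}\label{eq:rare}
\nu(\cA,\ h\in\cO)\leq\frac{C\,D(\nu)+1}{\log(1/\xi)-(q+3)\log n}.
\end{equation}

\subsection{From dissipation to mixing: Proof of Lemma~\ref{lem:descent}}

Call a set or a law \emph{symmetric} if it is invariant under permutations of the colors. The \emph{level} of a set $S$ of configurations is $\log(1/\mu(S))$.

\textbf{Step 1: low levels.} Let $\cO_0$ be the union of the $r$-balls around the global minima of $V$. By Lemma~\ref{lem:U} we can choose $\eta>0$ with $\rho(\cO_0^c)\leq e^{-2\eta n}$. Let $\nu\leq e^{\eta n}\mu$ be a symmetric law of $\sigma$, and extend it to $\omega$ by percolation. Then $D(\nu)\leq\KL(\nu\|\mu)-\KL(\nu P\|\mu)$.

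The balls in $\cO_0$ have equal $\nu_h$-mass, and their complement has mass at most $e^{-\eta n}$. On each ball $\nabla^2U\geq cn$. So the Bakry--\'Emery inequality on convex domains gives $\KL(\nu_h\|\rho)\leq C\,I(\nu)+o(1)$. By Lemma~\ref{lem:entropy},
\[
\KL(\nu P\|\mu)\leq(1-c)\,\KL(\nu\|\mu)+o(1).
\]
The hypotheses on $\nu$ are preserved by $P$. Hence the chain started from $\nu$ is within $o(1)$ of $\mu$ after $C\log n$ steps.

\textbf{Step 2: one epoch.} Let $S$ have level $\ell\geq\eta n$. Put $\Lambda=\Lambda(\ell)$, $\Delta=\max\{1,\Lambda\}$ and $T=\lceil(\Delta+2)/\Lambda\rceil\leq4\Delta/\Lambda$. Start the chain $(X_t)$ from $\mu(\cdot\mid S)$, and let $f\leq e^\ell$ be the density of $X_T$ with respect to $\mu$. With $\eps_0=c_0/4$, we claim that
\begin{equation}\label{eq:drop}
\Pr\big(f(X_T)<e^{\ell-\Delta}\big)\geq\eps_0.
\end{equation}

Suppose not. The set $S^+=\{f\geq e^{\ell-\Delta}\}$ has level at least $\ell-\Delta$. Take the stationary sequence $\sigma_0,\omega_0,\sigma_1,\dots,\omega_{T-1},\sigma_T$ and condition on $\sigma_0\in S$ and $\sigma_T\in S^+$. The conditioned sequence is Markov. Its density is at most $2e^\ell$, and its relative entropy $H$ lies in $[\ell,\ell+\log2]$.

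Expand $H$ by the chain rule forwards from $\sigma_0$. The first term is at least $\ell$, so the transition terms sum to at most $H-\ell$. Expanding backwards from $\sigma_T$, the transition terms sum to at most $H-\ell+\Delta$. So the dissipations of all consecutive pairs sum to at most $\Delta+2$, and some pair $(\sigma_{t+1},\omega_t)$ has a law $\nu$ with $D(\nu)\leq\Lambda$.

Expanding outwards from this pair gives $\KL(\nu\|\pi)\geq H-(H-\ell)-(H-\ell+\Delta)\geq\ell-\Lambda-2$. The conditioned sequence is also the chain from $\mu(\cdot\mid S)$, conditioned on an event of probability at least $1-\eps_0$. So \eqref{eq:c0} gives $\nu(\cB)\geq c_0-\eps_0$. Thus $\nu$ is an obstruction, which proves \eqref{eq:drop}.

\textbf{Step 3: iteration.} We use the evolving set construction of Morris and Peres \cite{MP}. At the end of an epoch, choose $\Upsilon$ uniformly in $[0,f(X_T)]$. Let $S'=\{f>\Upsilon\}$, let $\ell'$ be its level, and put $X=\ell-\ell'$. Given $\Upsilon$, the state $X_T$ has law $\mu(\cdot\mid S')$. The variable $\Upsilon$ has density $e^{-\ell'}$ on a subset of $[0,e^\ell]$, so
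\begin{equation}\label{eq:mart}
\E e^{-X}\leq1.
\end{equation}
By \eqref{eq:drop}, we have $\Pr(\Upsilon\leq e^{\ell-\Delta})\geq\eps_0+(1-\eps_0)e^{-\Delta}$. The formula for the density of $\Upsilon$ gives
\[
\Pr\big(\Upsilon\leq e^{\ell-\Delta},\ X<\eps_0\Delta/2\big)\leq e^{-(1-\eps_0/2)\Delta}\leq\eps_0/2+(1-\eps_0/2)e^{-\Delta}.
\]
Subtracting, we obtain $\Pr(X\geq\eps_0\Delta/2)\geq\eps_0/4$.

Consider the potential $\Phi(\ell)=\int_0^\ell dx/\Lambda(x)$. We have
\[
\Phi(\ell)-\Phi(\ell')=\frac{1-e^{-X}}{\Lambda(\ell)}+\int_0^X\Big(\frac1{\Lambda(\ell-x)}-\frac{e^{-x}}{\Lambda(\ell)}\Big)\,dx.
\]
The first term has nonnegative mean by \eqref{eq:mart}. The integral is nonnegative for either sign of $X$, because $\log\Lambda$ is $\frac23$-Lipschitz. For $0\leq x\leq\Delta$ we have $\Lambda(\ell-x)\leq2\Lambda(\ell)$, so the integrand is at least $(1-e^{-x/3})/(2\Lambda(\ell))$. Hence $\E[\Phi(\ell)-\Phi(\ell')]\geq c\Delta/\Lambda\geq cT$.

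An initial state may be replaced by the uniform law on its orbit under color permutations, as this does not affect later steps. Start from that orbit and repeat epochs until the level is below $\eta n$. All the sets produced are symmetric. By optional stopping, the expected total time is at most $C\Phi(\ell_{\max})$. Markov's inequality and Step 1 finish the proof. \qed

\subsection{Locating an obstruction}

\begin{lemma}\label{lem:location}
For every $\eps>0$ there are $C=C(\eps,q,d)$ and $\eta'>0$ with the following property. Let $\nu$ be an $(\ell,\Lambda)$-obstruction with $\ell\geq\eta n$ and $\Lambda\leq\eta'n$. With $\nu$-probability at least $1-\eps$, the point $h$ is within $r$ of a non-minimal critical point, $|h-\alpha|\leq n^{-2/5}$, and
\[
|\log g(h)-\ell|\leq C(1+\Lambda),\qquad|U(h)-\ell|\leq C(\Lambda+\log n),\qquad|\nabla V(h)|^2\leq C(1+\Lambda)/n.
\]
\end{lemma}
\begin{proof}
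The bound on $|h-\alpha|$ holds with probability $1-o(1)$, and it confines $h$ to a compact set.

We have $g\leq2e^\ell$. By Lemma~\ref{lem:entropy}, $\E_\nu\log g=\KL(\nu\|\pi)-\KL_\nu(\sigma,\omega\mid h)\geq\ell-C(1+\Lambda)$. Markov's inequality gives the first estimate. The Lebesgue density $ge^{-U}$ is at most $n^q$, and it is at least $1/n$ with probability $1-o(1)$. This gives the second.

Expand $\E_\nu|\nabla\log g-\nabla U|^2\geq0$ and integrate by parts. Using \eqref{eq:derivU} and Lemma~\ref{lem:entropy}, we get
\[
\E_\nu|\nabla U|^2\leq nI(\nu)+2\,\E_\nu\,\mathrm{tr}\,\nabla^2U\leq Cn(1+\Lambda).
\]
By Markov's inequality and Part 1 of Lemma~\ref{lem:U}, we may thus assume that $|\nabla V(h)|\leq C\sqrt{\eta'}+o(1)$ and $V(h)\geq\eta-C\eta'-o(1)$. For small $\eta'$, this puts $h$ within $r$ of a non-minimal critical point. There $\nabla U=n\nabla V+O(M)$, which gives the third estimate.
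\end{proof}

We use this lemma for three values of $\eps$, and fix an $\eta'$ that works for all of them.

\section{Mixing Time at $\beta=\bh$}\label{sec:bh}

Let $\ell_*=U(\uu)$. Since $\nabla^2V(\uu)=0$, Lemma~\ref{lem:U} gives
\begin{equation}\label{eq:flat}
|U(h)-\ell_*|\leq Cn|h-\uu|^3+M\qquad\text{for }|h-\uu|\leq r.
\end{equation}

\subsection{Upper bound on the mixing time}

\begin{lemma}\label{lem:bh}
There are constants $c,K>0$ such that every $(\ell,\Lambda)$-obstruction with $\ell\geq\eta n$ and $\Lambda\leq\eta'n$ satisfies $|\ell-\ell_*|\leq K(\Lambda+\log n)$ and $\Lambda\geq c$.
\end{lemma}
\begin{proof}
Put $x=|\ell-\ell_*|$ and apply Lemma~\ref{lem:location} with $\eps=c_0/4$. On the resulting event we have $\sigma\in\cN$, $h\in\cO$ and
\[
x\leq C(\Lambda+\log n+nz^3).
\]
Near $\uu$ this follows from \eqref{eq:flat}. Near the other critical points it is trivial, since there $z\geq c$.

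Suppose that $x>K(\Lambda+\log n)$ with $K$ large. Then $nz^3\geq j$ on this event, where $j=\lfloor cx\rfloor$. Since $\nu(\cB)\geq3c_0/4$, Lemma~\ref{lem:giant} and \eqref{eq:rare} give
\[
\frac{c_0}2\leq\nu\big(\cB,\ \sigma\in\cN,\ nz^3\geq j,\ h\in\cO\big)\leq\frac{C\Lambda+1}{cj-C\log n}.
\]
This is false for large $K$, which proves the first assertion.

For the second, suppose that $\Lambda\leq\eps^2$ for a small constant $\eps$. By Lemma~\ref{lem:location} and \eqref{eq:rare}, the coloring $\sigma$ satisfies both conclusions of Lemma~\ref{lem:window} with $\nu$-probability at least $1-2\eps$. By Pinsker's inequality, $\nu$ is within total variation distance $\eps$ of both $\nu(\sigma)\pi(\omega\mid\sigma)$ and $\nu(\omega)\pi(\sigma\mid\omega)$. Let
\[
\cA=\{z\geq Ln^{-1/3}\},\qquad\cA'=\{(1-1/q)\theta\geq Ln^{-1/3}\}.
\]
Then $\cA\setminus\cB\subseteq\cA'$ and $\cA'\cap\cB\subseteq\cA$. Comparison with $\nu(\sigma)\pi(\omega\mid\sigma)$ gives
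\[
\nu(\cA')\geq c_1-O(\eps),\qquad\nu(\cA\cap\cB)\leq\frac{c_0}4\nu(\cA)+O(\eps).
\]
The second inequality implies $\nu(\cA)\leq\frac43\nu(\cA')+O(\eps)$. Comparison with $\nu(\omega)\pi(\sigma\mid\omega)$ and \eqref{eq:c0} now gives
\[
c_0\,\nu(\cA')-\eps\leq\nu(\cA'\cap\cB)\leq\nu(\cA\cap\cB)\leq\frac{c_0}3\nu(\cA')+O(\eps).
\]
So $\nu(\cA')=O(\eps)$. For small $\eps$ this contradicts $\nu(\cA')\geq c_1-O(\eps)$.
\end{proof}

By Lemma~\ref{lem:bh}, for a small constant $c$ we can apply Lemma~\ref{lem:descent} with
\[
\Lambda(\ell)=\min\big\{c\,\big(2+(|\ell-\ell_*|-K\log n)_+\big),\ \eta'n\big\}.
\]
This gives $\Tmix\leq C\log n+C/\eta'=O(\log n)$.

\subsection{Lower bound on the mixing time}

By \eqref{eq:derivU} and Lemma~\ref{lem:U}, at either critical temperature we have
\begin{equation}\label{eq:close}
\E_\pi\big[|\alpha-h|^2\mid h\big]\leq C\big(|\nabla V(h)|^2+1/n\big)\qquad\text{for }h\in\cO.
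\end{equation}
Apply this for $|h-\uu|\leq n^{-1/2}$. Together with \eqref{eq:flat}, it gives $\mu(z\leq n^{-1/4})\geq n^{-C}e^{-\ell_*}$. Start the chain from $\mu(\cdot\mid z\leq n^{-1/4})$. Its density with respect to $\mu$ is then at most $n^Ce^{\ell_*}$ at all times.

Let $z_t=K^tn^{-1/4}$, with $K$ as in Lemma~\ref{lem:speed}. As long as $z_t\leq n^{-1/5}$, that lemma, \eqref{eq:transfer} and \eqref{eq:flat} give
\[
\Pr\big(z(X_t)\leq z_t,\ z(X_{t+1})>z_{t+1}\big)\leq n^C\exp\big((C-K_1)nz_t^3\big).
\]
For large $K_1$ this is at most $1/n$. So at time $t=\lfloor c\log n\rfloor$ we have $z(X_t)\leq n^{-1/5}$ with probability $1-o(1)$. This event has $\mu$-probability $o(1)$, since $V(\uu)>0$. Hence $\Tmix=\Omega(\log n)$, which completes Part 2 of Theorem~\ref{thm:main}.

\section{Mixing Time at $\beta=\bu$}\label{sec:bu}

We use the coordinates $h=\mm+s\vv+y$ of Lemma~\ref{lem:V}. The critical window has width $n^{-1/3}$ in $s$ and width $n^{-1/2}$ in each of the $q-2$ coordinates of $y$. We define $\ell_*$ through its mass:
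\[
e^{-\ell_*}=\rho(\mm)\,n^{-1/3}\,n^{-(q-2)/2}.
\]

\subsection{Upper bound on the mixing time}

\begin{lemma}\label{lem:bu}
Every $(\ell,\Lambda)$-obstruction with $\ell\geq\eta n$ and $\Lambda\leq\eta'n$ satisfies
\[
\Lambda\geq c\,n^{-1/3}(2+|\ell-\ell_*|)^{4/3}.
\]
\end{lemma}
\begin{proof}
Put $x=|\ell-\ell_*|$ and apply Lemma~\ref{lem:location} with $\eps=1/2$. After permuting the colors, there is a set $\cA$ of points $h$ within $r$ of $\mm$, with $\nu_h(\cA)\geq1/(2q)$, on which the three estimates of that lemma hold.

\textbf{Case I: $\Lambda\geq1$.} By \eqref{eq:cubic}, we have $|V-V(\mm)|\leq C|\nabla V|^{3/2}$ near $\mm$. Evaluating at a point of $\cA$ gives
\[
x\leq C(\Lambda+\log n)+Cn(\Lambda/n)^{3/4}\leq Cn^{1/4}\Lambda^{3/4},
\]
which is the required bound.

\textbf{Case II: $\Lambda<1$.} Rescale by $t=n^{1/3}s$ and $\bar y=n^{1/2}y$. By \eqref{eq:cubic}, the set $\cA$ lies in a box $\{|t|\leq C_1n^{1/12},\ |\bar y|\leq C_1\}$. We work in the box obtained by doubling the range of $t$. There $ns^4$ and $n|y|^2$ are bounded, so
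\[
\rho(h)\,dh=\Theta(1)\,e^{-\ell_*-at^3}\,dt\,d\bar y.
\]
Let $\chi(t)$ equal $1$ on the original range of $t$ and vanish outside the doubled range, with $|\chi'|\leq Cn^{-1/12}$. Define
\[
f=\chi\sqrt g\,e^{-(\ell_*+at^3)/2},\qquad\mathcal E=\iint\big((\partial_tf)^2+(1+t^4)f^2\big)\,dt\,d\bar y.
\]
The measure $f^2\,dt\,d\bar y$ is comparable to $\chi^2\nu_h$.

We first bound $\mathcal E$ from above. Every compactly supported $f(t)$ satisfies
\begin{equation}\label{eq:oneD}
\int\big(f'+\tfrac32at^2f\big)^2=\int\Big(f'^2+\big(\tfrac94a^2t^4-3at\big)f^2\Big)\geq c\int\big(f'^2+(1+t^4)f^2\big).
\end{equation}
To see this, note that the middle expression is the quadratic form of a nonnegative Schr\"odinger operator with discrete spectrum. A zero mode would be a multiple of $e^{-at^3/2}$, which is not square integrable. So the form dominates $c\int f^2$, and this absorbs the term $-3atf^2$.

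Now $\partial_tf+\frac32at^2f=\partial_t(\chi\sqrt g)\,e^{-(\ell_*+at^3)/2}$. Apply \eqref{eq:oneD} for each $\bar y$, and then Lemma~\ref{lem:entropy}. This gives
\begin{equation}\label{eq:Eupper}
\mathcal E\leq Cn^{-2/3}\int|\nabla\sqrt g|^2\,d\rho+Cn^{-1/6}\leq Cn^{1/3}\Lambda+Cn^{-1/6}.
\end{equation}

It remains to show that $\mathcal E\geq c(2+x)^{4/3}$. We have $\mathcal E\geq\iint_{\cA}f^2\geq c$, so we may assume that $x$ is large. On $\cA$ we have $f^2=\Theta(e^{\ell-\ell_*-at^3})$. The part of $\cA$ where $|at^3|\geq x/2$ has $f^2$-mass at most $Cx^{-4/3}\mathcal E$. Let $\cA'$ be the rest of $\cA$.

If $\ell<\ell_*$, then $f^2\leq Ce^{-x/2}$ on $\cA'$. So $\cA'$ has mass at most $Cx^{1/3}e^{-x/2}$.

If $\ell>\ell_*$, then $f^2\geq ce^{x/2}$ on $\cA'$. The variable $\bar y$ contains Gaussian noise of constant variance, so its density is bounded. Hence $\int f^2\,dt\leq C$ for every $\bar y$. On each line of constant $\bar y$ that meets $\cA'$,
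\[
ce^{x/2}\leq\sup_tf^2\leq2\Big(\int f^2\,dt\int(\partial_tf)^2\,dt\Big)^{1/2},
\]
so $\int(\partial_tf)^2\,dt\geq ce^x$. These lines therefore carry total mass at most $Ce^{-x}\mathcal E$.

In both cases $c\leq Cx^{-4/3}\mathcal E+Cx^{1/3}e^{-x/2}$. So $\mathcal E\geq cx^{4/3}$ for large $x$, and \eqref{eq:Eupper} completes the proof.
\end{proof}

By Lemma~\ref{lem:bu}, for a small constant $c$ we can apply Lemma~\ref{lem:descent} with
\[
\Lambda(\ell)=\min\big\{c\,n^{-1/3}(2+|\ell-\ell_*|)^{4/3},\ \eta'n\big\}.
\]
This gives $\Tmix\leq Cn^{1/3}+C/\eta'=O(n^{1/3})$.

\subsection{Lower bound on the mixing time}

We show that the spectral gap is $O(n^{-1/3})$. This suffices, since $\Tmix\geq(\mathrm{gap}^{-1}-1)\log2$ \cite[Theorem 12.5]{LP}.

Now let $s$ and $y$ denote the coordinates of $\alpha(\sigma)$, and fix a small $r'\leq r/10$. By \eqref{eq:cubic} and Lemma~\ref{lem:U},
\begin{gather}
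\mu\big(|\alpha-\mm|\leq\tfrac12n^{-1/3}\big)\geq ce^{-\ell_*},\label{eq:l1}\\
\E_\mu\big[|y|^2;\ |s|\leq2n^{-1/3},\ |y|\leq r'\big]\leq Ce^{-\ell_*}/n,\label{eq:l2}\\
\mu\big(\tfrac12n^{-1/3}\leq|y|\leq r',\ |s|\leq3|y|\big)\leq e^{-\ell_*-cn^{1/3}}.\label{eq:l3}
\end{gather}
Each estimate follows by integrating $\rho$. To pass from $h$ to $\alpha$, we use \eqref{eq:close} for \eqref{eq:l1}, and $\Pr(|h-\alpha|\leq n^{-1/2}\mid\sigma)\geq c$ for the other two.

Take the test function
\[
f(\sigma)=\sum_{\mm'}\big(1-n^{1/3}|\alpha(\sigma)-\mm'|\big)_+,
\]
where $\mm'$ runs over the $q$ permutations of $\mm$. Its support has measure $o(1)$, so \eqref{eq:l1} gives $\Var_\mu f\geq ce^{-\ell_*}$. Its Dirichlet form is $\E_\pi\Var(f\mid\omega)$. Since $f$ is symmetric, we may fix the color of the largest component $\cC_1$ when computing this conditional variance. Let $\mathcal W=\{|\alpha-\mm|\leq n^{-1/3}\}$. The Efron--Stein inequality for the colors of the other components gives
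\begin{equation}\label{eq:dirichlet}
\E_\pi\Var(f\mid\omega)\leq Cn^{-4/3}\,\E_\pi\Big[\sum_{\cC\neq\cC_1}|\cC|^2;\ \mathcal W\Big].
\end{equation}
We claim that the last expectation is at most $Cne^{-\ell_*}$.

Let $\cG$ be the event that $\cC_1$ has color $1$ and all other components have at most $n^{2/3}$ vertices. We first show that $\pi(\mathcal W\setminus\cG)\leq n^{-2}e^{-\ell_*}$.

We use a theorem of Bollob\'as and Riordan \cite[Theorem 2]{BR}. Consider a configuration model with bounded degrees, whose degree law converges to one that gives positive mass to degrees at least three. For each $\eps>0$, with probability $1-e^{-\Omega(n)}$, the size of its largest component is within $\eps n$ of the branching process prediction, and every other component has at most $\eps n$ vertices.

At $\mm$, class $1$ is supercritical and the other classes are subcritical, by Section~\ref{sec:crit}. So by this theorem and \eqref{eq:transfer}, outside a part of $\mathcal W$ of measure $e^{-\ell_*-\Omega(n)}$, the component $\cC_1$ has color $1$ and the second largest component has size $\lambda n$ with $\lambda\leq r'/3$.

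Suppose that $\lambda>n^{-1/3}$. Giving the second largest component color $2$ or color $3$ yields two values of $y$ at distance $\sqrt2\lambda$. One of them has $|y|\geq\lambda/\sqrt2$. Both outcomes have $|s|\leq2\lambda$ and $|y|\leq3\lambda$. So one outcome lies in the set in \eqref{eq:l3}. The recoloring preserves $\pi$-weights and is at most $q$-to-one. This proves the bound on $\pi(\mathcal W\setminus\cG)$.

It remains to bound the contribution of $\mathcal W\cap\cG$ to \eqref{eq:dirichlet}. Let $\Sigma$ be the sum of $|\cC|^2$ over the components whose color is not $1$. Recoloring a component $\cC\neq\cC_1$ from $1$ to $2$ preserves $\cG$ and changes $s$ by at most $n^{-1/3}$. This map is injective on triples $(\sigma,\omega,\cC)$, so
\[
\E_\pi\Big[\sum_{\cC\neq\cC_1}|\cC|^2;\ \mathcal W\cap\cG\Big]\leq2\,\E_\pi\big[\Sigma;\ \cG,\ |s|\leq2n^{-1/3}\big].
\]
Condition on $\omega$ and on the set of vertices of color $1$. This determines $\Sigma$, $\cG$ and $s$. The other components have independent uniform colors in $\{2,\dots,q\}$. Hence $y$ is a sum of independent centered vectors, with
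\[
\E|y|^2=\frac{q-2}{q-1}\cdot\frac{\Sigma}{n^2},\qquad\E|y|^4\leq C\big(\E|y|^2\big)^2.
\]
On $\cG$ we have $\Sigma/n^2\leq n^{-1/3}$, so the event $|y|\leq r'$ carries at least half of $\E|y|^2$. Since $q\geq3$, estimate \eqref{eq:l2} gives
\[
\E_\pi\big[\Sigma;\ \cG,\ |s|\leq2n^{-1/3}\big]\leq Cn^2\cdot e^{-\ell_*}/n,
\]
which proves the claim.

By \eqref{eq:dirichlet}, the Dirichlet form of $f$ is at most $Cn^{-1/3}e^{-\ell_*}\leq Cn^{-1/3}\Var_\mu f$. Hence $\Tmix=\Omega(n^{1/3})$, which completes Part 1 of Theorem~\ref{thm:main}.

\end{document}
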